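\documentclass[preprint]{revtex4}

\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\Ds}{D_{\rm Sh}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Optimal gap exponent and fast encoding for the compression of unbiased
bits with parity nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A string of independent unbiased bits can be compressed by a code in which each
reconstructed bit is the output of a node with at most $K$ inputs. To obtain a
working encoder, Ciliberti, M\'ezard and Zecchina replaced parity nodes by
non-linear ones, at a cost per bit exponential in $K$. We prove that, for large
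$K$ and on a suitably designed graph, both the non-linearity and the exponential
cost can be avoided. For every rate $0<R<1$ and every $\delta>0$ we construct a
parity coder whose mean distortion exceeds the Shannon value $\Ds$ by at most
$e^{-(1-\delta)\Lambda K}$, where $\Lambda=-\ln[4\Ds(1-\Ds)]/2R$. Its randomized
message passing encoder uses $O(\log K)$ real arithmetic operations per bit, with
a constant depending on $R$ and $\delta$. No choice of nodes, graph or encoder
gives an exponent larger than $\Lambda$.
\end{abstract}

\maketitle

\section{Introduction}

Sparse graphs give lossy compressors with a very simple decoder: a source bit is
recovered by reading a few stored bits. The number $K$ of bits read controls the
gap $\eps$ to the Shannon bound. For parity nodes on a Poisson random graph, the
cavity method predicts a gap exponentially small in $K$~\cite{cime}. There are
rigorous upper bounds~\cite{mw} and lower bounds~\cite{dwr,ku} for such
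low-density generator matrix codes, and $\log(1/\eps)$ has been identified as the
order of the number of bits that must be read~\cite{mcw} (see also~\cite{mhmp}).
These results leave aside the cost of encoding. Ciliberti, M\'ezard and
Zecchina~\cite{cmz} observed that survey inspired decimation fails on parity
nodes, and found numerically that it works with random non-linear nodes. The time
per bit is then exponential in $K$, and their experiments use $K=6$. Other
heuristic encoders can be found in~\cite{wm,amuv}.

Polar codes~\cite{arikan} have the opposite strengths. Their encoder is provably
fast~\cite{kou}, and with large kernels and pruning they reach a gap $\eps$ at
block length $\eps^{-2-\delta}$ with $O(\log\log(1/\eps))$ operations per
bit~\cite{gry,wd,wang}. But their nodes have large degree: the sparse versions
built for channel coding in~\cite{pmp} bound it by a power of the block length.
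In this work we keep the block length and the speed of these polar codes, and
bring the degree down to the smallest value that any code can have, including the
constant in front of $\log(1/\eps)$.

The problem is the following. The source $x$ is uniform in $\F^M$ and is stored as
$\s\in\F^N$. The reconstruction is $x^*=F(\s)$, and the mean distortion is
$D=\E|x+x^*|/M$, where $|\cdot|$ is the Hamming weight. We fix $R\in(0,1)$ and
require $N/M\le R$. The Shannon value $\Ds\in(0,1/2)$ solves $1-H_2(\Ds)=R$, where
$H_2$ is the binary entropy in bits. We put
\begin{equation}
 B=2\sqrt{\Ds(1-\Ds)},\qquad \beta=\ln(1/B),\qquad \Lambda=\beta/R .
\end{equation}

\subsection{Encoding and decoding}

A coder has \emph{degree at most $K$} if every coordinate of $F$ is a function of
at most $K$ of the variables $\s_i$. The graph and the functions are otherwise
arbitrary. As in~\cite{cmz}, it is a Parity Source Coder if every node computes
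the sum modulo 2 of its inputs. The encoder may be randomized. We measure its cost
in the way customary for message passing: an arithmetic operation or comparison
on real numbers, or the drawing of a uniform random number, counts as one
operation.

\subsection{The Parity Source Coder}

Our result is the following.

\begin{theorem}\label{thm:main}
Let $R,\delta\in(0,1)$. There are constants $C$ and $K_0$, depending only on $R$
and $\delta$, such that the following holds for every $K\ge K_0$, with
$\eps=e^{-(1-\delta)\Lambda K}$. There is a Parity Source Coder of degree at most
$K$, rate at most $R$ and block length $M\le\eps^{-2-\delta}$, with a randomized
encoder that uses at most $CM\log K$ operations and achieves
\begin{equation}
 D\le \Ds+\eps .
\end{equation}
The coder can be found in randomized time polynomial in $M$, with failure
probability at most $1/M$.
\end{theorem}

Longer strings are cut into blocks, so the cost per bit does not grow with their
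length. The exponent is larger than the value $(1-B)/R$ predicted in~\cite{cime}
for the Poisson graph with \emph{optimal} encoding. At $R=1/2$ the two numbers are
$0.937$ and $0.748$. The next bound shows that nothing better is possible.

\begin{theorem}\label{thm:limit}
For every $R\in(0,1)$ there is $c>0$ such that every coder of rate at most $R$ and
degree at most $K\ge1$, with arbitrary nodes and an arbitrary encoder, has
$D\ge\Ds+cK^{-7/2}e^{-\Lambda K}$.
\end{theorem}

This is a counting bound of Gallager's type. For parity nodes its exponent is that
of the bound conjectured by Kudekar and Urbanke~\cite{ku}. We include a short proof
only to certify that Theorem~\ref{thm:main} is sharp; the contribution of this
paper is the construction.

The same construction gives error correcting codes. Their known versions with
logarithmic degree~\cite{mcw2,pmp2} juxtapose short codes that are decoded by
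exhaustive search.

\begin{corollary}\label{cor:channel}
Let $R,\delta\in(0,1)$ and consider the binary symmetric channel of capacity $R$.
There is a sequence of linear codes of lengths $M\to\infty$ and rates at least
$R-M^{-1/2+\delta}$, in which every transmitted bit is the parity of at most
$(1+\delta)\Lambda^{-1}\ln M$ message bits, and which are decoded in
$O(M\log\log M)$ operations with block error probability tending to $0$. For codes
of rate tending to $R$ and degree at most $(1-\delta)\Lambda^{-1}\ln M$, linear or
not, the average block error probability tends to $1$.
\end{corollary}

Section~\ref{sec:formalism} sets up a class of codes on which message passing is
exact. Section~\ref{sec:parity} constructs a sparse member of this class, and
Section~\ref{sec:nonlinear} proves the lower bounds.

\section{The general formalism}\label{sec:formalism}

The formalism is that of polarization~\cite{arikan,kou}, except that new source
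positions may enter at every step of the recursion.

By a \emph{law} we mean the distribution $\mu$ of a random number $\pi\in(0,1)$
taking finitely many values. The number $\pi$ is a message: the probability that
some bit equals 1. Define
\begin{equation}
 J(\mu)=1-\E H_2(\pi),\qquad Z(\mu)=2\,\E\sqrt{\pi(1-\pi)} .
\end{equation}
A small $J$ means that the bit is nearly unbiased, and a small $Z$ that it is
nearly determined. The inequality $H_2(\pi)\le2\sqrt{\pi(1-\pi)}$ and Pinsker's
inequality give
\begin{equation}\label{eq:basic}
 J(\mu)\ge1-Z(\mu),\qquad \E(1-2\pi)^2\le(2\ln2)J(\mu).
\end{equation}

An \emph{$(m,f)$-cell} is an ordered basis $g_1,\dots,g_n$ of $\F^n$, with
$n=m+f$. The first $m$ coordinates of $\F^n$ are called \emph{inherited} and the
other $f$ \emph{fresh}. If $z=\sum_iv_ig_i$, the bits $v_i$ are the \emph{outputs}
of the cell. A cell transforms a law $\mu$ into $n$ laws as follows. Draw
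$\pi_1,\dots,\pi_m$ independently from $\mu$ and put $\pi_j=\Ds$ for $j>m$. Draw
$z$ from the product measure $P$ with $P(z_j=1)=\pi_j$. Then $\mu_i$ is the law of
$P(v_i=1\mid v_1,\dots,v_{i-1})$. The chain rule for entropy reads
\begin{equation}\label{eq:chain}
 \sum_{i=1}^nJ(\mu_i)=mJ(\mu)+fR .
\end{equation}

Cells are assembled along a finite rooted tree. An internal vertex has an
$(m,f)$-cell, with $m\ge2$ a power of two, and $m+f$ ordered children. Every
vertex $\nu$ has a law $\mu_\nu$ and a \emph{width} $W_\nu$. The root has width 1
and its law is the point mass at $\Ds$. The $i$-th child of $\nu$ has width
$mW_\nu$ and law $(\mu_\nu)_i$.

Let $n_0$ be the largest width. The vertex $\nu$ carries $n_0/W_\nu$ bits, called
\emph{wires}. At an internal vertex we split the wires into groups of $m$. Each
group supplies the inherited coordinates of one copy of the cell, and each copy
has its own fresh coordinates. The $i$-th outputs of the copies are the wires of
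the $i$-th child.

The \emph{positions} of the code are the wires of the root and all the fresh
coordinates. Let $M$ be their number. Since cells are invertible, there are also
$M$ leaf wires, and their values $v$ determine the values $vG$ of the positions
through an invertible $M\times M$ matrix $G$ over $\F$. Declare each leaf either
\emph{stored} or \emph{frozen}. Placing $\s$ on the stored wires and $0$ on the
frozen ones, and applying $G$, defines a Parity Source Coder.

\subsection{Encoding: message passing and decimation}

The encoder first computes $y=xG^{-1}$, cell by cell. It then runs a recursive
procedure, which receives one message $\pi_j$ for each wire of a vertex and
returns one bit for each of these wires. The root is called with all messages
equal to $\Ds$.

At an internal vertex, the children are treated in order. For child $i$, each copy
of the cell computes $P(v_i=1\mid v_1,\dots,v_{i-1})$ from its own messages and
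its outputs already fixed. The child is called with these numbers, and the bits it
returns fix the outputs $v_i$. At the end each copy forms $z=\sum_iv_ig_i$ and
returns the inherited coordinates.

At a stored leaf wire $i$ with message $\pi_i$, the procedure sets $v_i=1$ with
probability $\pi_i$. At a frozen leaf wire it starts from $v_i=y_i$ and, if this
is the less likely value under $\pi_i$, flips it with probability $|1-2\pi_i|$.
The encoded word consists of the bits $\s_i=y_i+v_i$ on the stored wires.

\begin{lemma}\label{lem:exact}
The coordinates of $vG$ are independent Bernoulli$(\Ds)$ bits. The messages
received by a vertex $\nu$ are independent with law $\mu_\nu$. Moreover
\begin{equation}\label{eq:dist}
 D\le\Ds+\frac1M\sum_{i\ {\rm frozen}}|G_i|\sqrt{J_i},
\end{equation}
where $G_i$ is the row of $G$ for the wire $i$ and $J_i$ is the value of $J$ at
its leaf.
\end{lemma}

\begin{proof}
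We claim that, given everything done before a call, the returned bits and all the
fresh coordinates in the subtree are independent, with parameters $\pi_j$ and
$\Ds$ respectively. At a stored leaf this holds by definition. At a frozen leaf,
$y_i$ is uniform and independent of all that was used before. The less likely
value is thus returned with probability $(1-|1-2\pi_i|)/2=\min(\pi_i,1-\pi_i)$,
and $v_i\ne y_i$ with probability $|\pi_i-1/2|$.

If the claim holds for the children of a vertex, then the outputs of each copy of
its cell are drawn from their successive conditional distributions, independently
of the other copies and of the fresh coordinates further down. So each copy has
$z$ distributed according to its measure $P$, which proves the claim. At the root
it gives the first assertion. The second follows from the claim and the definition
of $\mu_i$, by induction from the root.

Finally, $x+vG=(y+v)G=x^*+\sum_{i\ {\rm frozen}}(y_i+v_i)G_i$. We have
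$\E|vG|=M\Ds$, and $\E|\pi_i-1/2|\le\sqrt{J_i}$ by~(\ref{eq:basic}).
\end{proof}

\subsection{Statistical analysis of a cell}

Summing~(\ref{eq:chain}) over all copies of all cells gives the conservation law
\begin{equation}\label{eq:cons}
 \sum_{i\ {\rm leaf\ wire}}J_i=RM .
\end{equation}
We also need two estimates for a single cell. Let $V_i$ be the span of
$g_i,\dots,g_n$ and let $L(c)=P(z+c)/P(z)$. Knowing $v_1,\dots,v_{i-1}$ amounts to
knowing the coset $z+V_i$. Therefore
\begin{equation}\label{eq:J}
 \sum_{j<i}J(\mu_j)=\E\log_2\big[2^{i-1}P(z+V_i)\big].
\end{equation}
The conditional probability of the value that $v_i$ does \emph{not} take is at
most $1$, and at most $\sum_{c\in V_i\setminus0}L(c)$. Hence
\begin{equation}\label{eq:Z}
 Z(\mu_i)\le2\,\E\Big[\min\Big\{1,\sum_{c\in V_i\setminus0}L(c)\Big\}\Big]^{1/2}
 \le2\sum_{c\in V_i\setminus0}\E\sqrt{L(c)},
\end{equation}
where the square root is inside the expectation. If $c$ has $j$ ones on inherited
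coordinates and $k$ ones on fresh coordinates, independence gives
\begin{equation}\label{eq:bh}
 \E\sqrt{L(c)}=Z(\mu)^jB^k\le B^k .
\end{equation}

\section{Parity nodes}\label{sec:parity}

Every output of a cell, and the corresponding basis vector, will be labelled
\emph{good} (small $Z$), \emph{bad} (small $J$) or \emph{open} (no guarantee).
Open wires are treated by a random cell of constant size, adapted to their law as
in~\cite{gry,wang}. Good wires are improved by an iterated product of parity
checks of growing lengths, in the spirit of Elias~\cite{elias}, and bad wires by
the dual operation. The tree is pruned as in~\cite{wd}. Extra positions were used
in a different way to lower the degree in~\cite{pmp}.

In a polar code the degrees of successive cells multiply. We avoid this by one
rule: \emph{the basis vector of an open output is supported on fresh coordinates
only}. An open wire is then a copy of a single good output of the next cell, and a
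good wire never depends on an open one. The recursion on open wires can therefore
go on for as long as needed without increasing the degree.

Fix $\gamma\in(0,1/4)$ and $\theta\in(0,1/2)$. Choose $b\in(1,2)$ with
$\theta b/(b-1)<1$, and then $\xi>0$ with
\begin{equation}\label{eq:par}
 \xi<\tfrac12-\theta,\qquad c_0:=1-\xi-\frac{\theta b}{b-1}>0 .
\end{equation}
Let $p$ be a power of two, large in terms of these constants and of $R$, and put
$\ell=p\log_2p$. Let $d$ be any real number in $[p^\xi,2p^\xi]$.

\subsection{Three cells}

\begin{lemma}[mixing cell]\label{lem:mix}
If $p$ is large enough, then for every such $d$ and every law $\mu$ there is a
$(p,\ell)$-cell whose basis lists bad, then open, then good vectors, and such
that:
\begin{enumerate}
\item[(i)] the bad vectors are unit vectors on fresh coordinates, and their
outputs have $J\le\frac12e^{-\sqrt d}$;
\item[(ii)] there are at most $3p^{1/2+\xi}$ open vectors;
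\item[(iii)] the good outputs have $Z\le\frac12B^{(1-\gamma)d}$;
\item[(iv)] each inherited coordinate lies in the support of exactly one basis
vector, which is good, and each fresh coordinate lies in the supports of at most
$(1+\gamma)Rd$ good or open vectors.
\end{enumerate}
\end{lemma}

\begin{proof}
All estimates are for $p\to\infty$, uniformly in $\mu$ and $d$. Put
\[
 n=p+\ell,\quad I=pJ(\mu)+R\ell,\quad \Delta=p^{1/2+\xi},\quad
 k_-=\lfloor I-\Delta\rfloor,\quad k_+=\lceil I+\Delta\rceil .
\]
Then $p\le k_-\le k_+\le n$ and $k_+=(R+o(1))\ell$. Let $A$ be a random
$k_+\times n$ matrix. For $j\le p$, its column $j$ has a single one, in row $j$.
The entries of the last $\ell$ columns are independent Bernoulli$(d/\ell)$ bits.
By the Chernoff bound, all these columns have weight at most $(1+\gamma)Rd$ with
probability $1-\ell e^{-\Omega(d)}=1-o(1)$.

If $u\in\F^{k_+}$ has weight $w$, the fresh coordinates of $uA$ are independent
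Bernoulli bits of parameter $q_w=[1-(1-2d/\ell)^w]/2$. Call $u$ \emph{light} if
$1\le w\le\ell/\sqrt d$ and \emph{heavy} if $w>\ell/\sqrt d$. We regard $\F^{k_-}$
as the set of $u$ supported on the first $k_-$ rows. Below, $\E$ averages over the
messages and $z$, and $\E_A$ over the matrix.

\emph{Light vectors.} For light $u$ we have $\ell q_w\ge\ell q_1=d$ and
$\ell q_w\ge\min(wd,\ell)/3\ge w\sqrt d/3$. For fixed $0<c'<c$ and large $p$, it
follows that
\begin{equation}\label{eq:sum}
 \sum_{u\ {\rm light}}e^{-c\ell q_{|u|}}
 \le e^{-(c-c')d}\sum_{w\ge1}\big(ne^{-c'\sqrt d/3}\big)^w\le e^{-(c-c')d}.
\end{equation}
By the Chernoff bound and~(\ref{eq:sum}) with $c=\gamma^2/32$, with probability
$1-e^{-\Omega(d)}$ every light $u$ gives $uA$ at least $(1-\gamma/4)\ell q_{|u|}$
ones on fresh coordinates. For such $A$, equations~(\ref{eq:bh})
and~(\ref{eq:sum}) give
\begin{equation}\label{eq:light}
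 \sum_{u\ {\rm light}}\E\sqrt{L(uA)}\le B^{(1-\gamma/2)d}.
\end{equation}

\emph{Heavy vectors.} For heavy $u$ we have $0\le1-2q_w\le e^{-2\sqrt d}$. Each
value of the fresh part of $uA$ therefore has probability at most
$(1+\tau)2^{-\ell}$, with $\tau=2\ell e^{-2\sqrt d}=o(1)$. For $k=k_\pm$, each
value of the inherited part comes from $2^{k-p}$ vectors $u\in\F^k$. Thus, for all
messages and all $z$,
\begin{equation}\label{eq:heavy}
 \E_A\sum_{u\in\F^k\ {\rm heavy}}P(z+uA)\le(1+\tau)2^{k-n}.
\end{equation}

\emph{Concentration.} The variable $S=n+\log_2P(z)$ has mean $I$. It equals
$n-\sum_jX_j$, where the $X_j=-\log_2P(z_j)\ge0$ are independent and satisfy
$\E2^{X_j}=2$. Bernstein's inequality for independent variables with uniformly
bounded exponential moments~\cite{versh} gives, with an absolute constant $c_1>0$,
\begin{equation}\label{eq:conc}
 \Prob(|S-I|>\Delta/2)\le2e^{-c_1\Delta^2/n}.
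\end{equation}
Both $\Delta^2/(nd)$ and $\Delta/d$ tend to infinity.

\emph{Good vectors.} By~(\ref{eq:heavy}), the sum of $L(uA)$ over heavy
$u\in\F^{k_-}$ has $\E_A$-average at most $2\cdot2^{k_--S}$. With~(\ref{eq:conc}),
\[
 \E_A\E\min\Big\{1,\sum_{u\in\F^{k_-}\ {\rm heavy}}L(uA)\Big\}
 \le2e^{-c_1\Delta^2/n}+2\cdot2^{-\Delta/2}\le B^{3d}.
\]
By Markov's inequality the inner expectation is at most $B^{2d}$ with probability
$1-o(1)$. Using~(\ref{eq:light}), and the subadditivity and concavity of the square
root, we then have
\begin{equation}\label{eq:good}
 \E\sqrt{\min\Big\{1,\sum_{u\in\F^{k_-}\setminus0}L(uA)\Big\}}
 \le B^{(1-\gamma/2)d}+B^d\le\tfrac14B^{(1-\gamma)d}.
\end{equation}
In particular the first $k_-$ rows are linearly independent, since $uA=0$ would
give $L(uA)=1$. They are the good vectors, and (iii) follows from~(\ref{eq:Z})
and~(\ref{eq:good}).

\emph{Open and bad vectors.} Extend the good vectors to a basis of the row space
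$V$ of $A$, using at most $k_+-k_-\le3\Delta$ further rows. These are the open
vectors. Since $V$ projects onto the inherited coordinates, the basis can be
completed by unit vectors on fresh coordinates. These are the bad vectors. This
gives (ii) and (iv).

By~(\ref{eq:J}), the sum of $J$ over the bad outputs is $\Gamma(A)=\E\log_2X\ge0$,
where
\[
 X=2^{n-\dim V}P(z+V)=2^{n-k_+}\sum_{u\in\F^{k_+}}P(z+uA)\le2^n .
\]
The quantity $\Gamma(A)$ is defined and non-negative for every $A$. Let
$\mathcal E$ be the event that $S\le I+\Delta/2$ and
$\sum_{u\ {\rm light}}L(uA)\le1$. By~(\ref{eq:conc}), (\ref{eq:light}) and Markov's
inequality, it fails with probability $e^{-\Omega(d)}$ jointly over $A$, the
messages and $z$. On $\mathcal E$, the zero vector and the light vectors
contribute at most $2\cdot2^{S-k_+}\le2\cdot2^{-\Delta/2}$ to $X$. Let $X'=X$ on
$\mathcal E$ and $X'=1$ elsewhere. By~(\ref{eq:heavy}),
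$\E_A\E X'\le1+\tau+e^{-\Omega(d)}$. Jensen's inequality now gives
\[
 \E_A\Gamma(A)\le ne^{-\Omega(d)}+\log_2\E_A\E X'=o(e^{-\sqrt d}).
\]
So (i) also holds with probability $1-o(1)$, and some $A$ has all four properties.
\end{proof}

The two other cells are explicit. Let $e_1,\dots,e_m$ be the inherited unit
vectors and $\mathbf 1_f$ the sum of the fresh ones.

The \emph{parity cell} lists the $f$ fresh unit vectors (open), followed by the
$m$ good vectors
\[
 e_1+\mathbf 1_f,\quad e_1+e_2,\quad e_2+e_3,\quad\dots,\quad e_{m-1}+e_m .
\]
The \emph{repetition cell} lists $e_1,\dots,e_{m-1}$ (bad), then the $f$ fresh
unit vectors (open), and last $e_1+\dots+e_m+\mathbf 1_f$ (good).

\begin{lemma}\label{lem:sharp}
If $Z(\mu)$ and $B^f$ are at most $\zeta\le1/m$, the good outputs of the parity
cell have $Z\le(2m\zeta)^2$. In the repetition cell, the bad outputs have
$J\le(2mJ(\mu))^2$ and the good output has $Z\le2B^f$. For either cell, the change
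of basis, its inverse and all the successive messages are computed in $O(m+f)$
operations.
\end{lemma}

\begin{proof}
The good vectors of the parity cell span the words whose fresh coordinates all
equal the parity of the inherited part. By~(\ref{eq:Z}) and~(\ref{eq:bh}),
\[
 Z\le2\Big[mZ(\mu)B^f+\sum_{j\ge2}\frac{(m\zeta)^j}{j!}\Big]\le4(m\zeta)^2 .
\]
The same two equations give $Z\le2B^f$ for the last output of the repetition cell.
Its bad outputs are $z_i+z_m$ for $i<m$, and their linear combinations are the sums
of an even number of inherited bits. Put $Q=\E(1-2\pi)^2$. Jensen's inequality
in~(\ref{eq:J}), followed by Parseval's identity, bounds the sum of their $J$ by
\[
 \log_2\sum_{j\ {\rm even}}\binom mjQ^j\le\log_2\cosh(mQ)\le\frac{(mQ)^2}{2\ln2}
 \le(2\ln2)\,(mJ(\mu))^2 .
\]

In the repetition cell, the last output is $z_m$ and every other one is $z_m$ plus
an independent bit. It suffices to update the conditional probability of $z_m$
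after each output. In the parity cell, number the good outputs $v_1,\dots,v_m$.
Then $v_j=z_j+\dots+z_m$, and one backward sweep gives all the marginals $P(v_j)$.
Each open output is $v_1$ plus an independent bit, and is handled by updating the
conditional probability of $v_1$. Given all the outputs up to $v_j$, the
probability that $v_{j+1}=r$ is proportional to $P(v_{j+1}=r)P(z_j=v_j+r)$. The
same formulas give the changes of basis.
\end{proof}

\subsection{The tree}

From now on $p$ is a large constant. Put
\begin{equation}
 m_s=2^{\lceil b^s\log_2p\rceil}\quad(s\ge0),\qquad f_s=\lceil2^sd\rceil\quad(s\ge1),
\end{equation}
so that $m_0=p$. The tree depends on a small accuracy $\eta$ and on a cutoff
$W_*\ge2$. Choose the integer $t\ge1$, the number $d\in[p^\xi,2p^\xi)$ and the
integer $T$ by
\begin{equation}\label{eq:t}
 (1-2\gamma)\beta d\,2^t=\ln(1/\eta),\qquad T=\lceil\log_2\ln(1/\eta^2)\rceil .
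\end{equation}
Since $p$ is large, $t\le T$. The root is open. Good and bad vertices also have a
\emph{level}. The rules are:
\begin{itemize}
\item An open vertex of width less than $W_*$ receives a mixing cell for its law.
Its good and bad children have level 0.
\item A good vertex of level $s-1<t$ receives the $(m_s,f_s)$ parity cell. Its good
children have level $s$.
\item A bad vertex of level $s-1<T$ receives the $(m_s,f_s)$ repetition cell. Its
good and bad children have level $s$.
\end{itemize}
All other vertices are leaves. The bad leaves are frozen and the others are stored.
The tree is finite, because levels are bounded and widths at least double at every
step.

\begin{proposition}\label{prop:tree}
If $p$ is large enough, the following hold as $\eta\to0$, uniformly in $W_*$.
\begin{enumerate}
\item[(a)] Good leaves have $Z\le\eta$. Bad leaves have $J\le\eta^2$, and their
rows of $G$ have weight one.
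\item[(b)] The coder has degree at most
$\frac{1+2\gamma}{1-2\gamma}\,\Lambda^{-1}\ln(1/\eta)$.
\item[(c)] There are at most $2MW_*^{-\theta}$ open leaf wires.
\item[(d)] $W_*\le M\le W_*\,\eta^{-o(1)}$, and the encoder uses $O(MT)$ operations.
\end{enumerate}
This remains true if the mixing cells satisfy Lemma~\ref{lem:mix} without the two
factors $\frac12$.
\end{proposition}

\begin{proof}
(a) Let $\lambda_0=(1-\gamma)\beta d$ and $\kappa_0=\sqrt d$, and define
\[
 \lambda_s=2\lambda_{s-1}-2\ln(2m_s),\qquad \kappa_s=2\kappa_{s-1}-2\ln(2m_s).
\]
Since $b<2$, we have $\sum_{s\ge1}2^{1-s}\ln(2m_s)=O(\ln p)=o(\sqrt d)$. So, for
large $p$ and all $s$,
\[
 (1-2\gamma)\beta d\,2^s\le\lambda_s\le\beta d\,2^s,\qquad \kappa_s\ge2^s .
\]
We show by induction that at level $s$ good vertices have $Z\le e^{-\lambda_s}$ and
bad vertices have $J\le e^{-\kappa_s}$. Level 0 is Lemma~\ref{lem:mix}. For the
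step, use Lemma~\ref{lem:sharp} with $\zeta=e^{-\lambda_{s-1}}$. Its hypotheses
hold because $\lambda_s>0$ gives $\zeta\le1/m_s$, and $B^{f_s}\le\zeta^2$. The last
inequality also gives $2B^{f_s}\le e^{-\lambda_s}$ for the good output of a
repetition cell. Good leaves have level at least $t$ and bad leaves have level $T$,
so~(\ref{eq:t}) gives the two bounds. A bad basis vector is always a unit vector,
either on a bad wire of the previous level or, at level 0, on a position. Hence the
rows of the bad leaves have weight one.

(b) Set the frozen wires to zero, and call the \emph{load} of a wire or position
the number of stored wires of which it is the sum. In a parity cell, an inherited
coordinate is the sum of at most two good outputs and of nothing else. A good wire
of level $s$ therefore has load at most $\max(2^{t-s},1)$. An open wire is either
stored or, by Lemma~\ref{lem:mix}(iv), equal to a good wire of level 0. Its load is
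at most $2^t$. A bad wire is either frozen or the sum of one good wire and at most
one bad wire of the next level. Its load is at most
$\sum_{s=1}^T\max(2^{t-s},1)\le2^t+T$.

Now consider the positions. The wires of the root are open. A fresh coordinate of a
parity or repetition cell is the sum of one open and one good wire. A fresh
coordinate of a mixing cell is the sum of at most one bad wire and at most
$(1+\gamma)Rd$ good or open wires. So every position has load at most
\[
 \big[(1+\gamma)Rd+2\big]2^t+T\le(1+2\gamma)Rd\,2^t ,
\]
since $d$ is large and $T=o(2^t)$. Substituting~(\ref{eq:t}) gives (b).

(c) Give each open wire the weight $W^\theta$, where $W$ is the width of its vertex.
Take an internal open vertex $\nu$ with $n_\nu$ wires, and follow its descendants
until they become open or are leaves. Put $h=1+\log_2p$. Among these descendants
there are at most $hn_\nu$ good or bad wires of level 0. The same bound holds at
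every level, because a parity or repetition cell has exactly $m$ outputs that are
not open.

The mixing cells at $\nu$ create at most $3p^{\xi-1/2}n_\nu$ open wires, of width
$pW_\nu$. The passage from level $s-1$ to level $s$ creates at most
$hn_\nu f_s/m_s$ open wires, of width $\Pi_sW_\nu$, where
\[
 \Pi_s=m_0m_1\cdots m_s\le2^{s+1}p^{\,b^{s+1}/(b-1)} .
\]
The total weight of all these open wires, divided by that of the wires of $\nu$,
is at most
\begin{equation}
 3p^{\theta+\xi-1/2}+h\sum_{s\ge1}\frac{f_s\Pi_s^\theta}{m_s}
 \le3p^{\theta+\xi-1/2}+h\sum_{s\ge1}2^{2s+3}p^{-c_0b^s}.
\end{equation}
Here we used $f_s\le2^{s+2}p^\xi$ and $m_s\ge p^{b^s}$. By~(\ref{eq:par}) the right
side is at most $1/2$ for large $p$. Summing over the successive generations of
open vertices,
\begin{equation}\label{eq:open}
 \sum_{\rm open\ wires}W^\theta\le2n_0\le2M .
\end{equation}
Open leaves have width at least $W_*$, which gives (c).

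(d) By~(\ref{eq:open}) there are at most $2n_0$ open wires, and hence at most
$2n_0[1+h(T+1)]=O(MT)$ wires in all. The encoder spends $O(1)$ operations per wire.
This follows from Lemma~\ref{lem:sharp} for the explicit cells, and by enumeration
for the mixing cells, whose size is constant.

The mixing cells have at most $2n_0\log_2p$ fresh coordinates in total. The other
cells have one for each open output. Hence $n_0\le M\le(3+2\log_2p)n_0$. Every
internal open vertex has an open descendant, so there is an open leaf and
$n_0\ge W_*$. On the other hand $n_0\le W_*\Pi_T$, and
$\ln\Pi_T=O(b^T)=o(\ln(1/\eta))$ because $b<2$.
\end{proof}

\subsection{Performance}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\theta<1/2$ with $(1+\delta/4)/\theta<2+\delta$, and $\gamma$ with
$(1+2\gamma)(1-\delta/2)\le1-2\gamma$. Use the tree with
$\eta=\eps^{1+\delta/4}$ and $W_*=\eta^{-1/\theta}$. Since
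$\ln(1/\eta)\le(1-\delta/2)\Lambda K$, Proposition~\ref{prop:tree} gives degree at
most $K$, length $1/\eta\le M\le\eps^{-2-\delta}$, and $O(M\log K)$ operations. By
part (a) and~(\ref{eq:dist}), the distortion is at most $\Ds+\eta$.

Good leaf wires have $J\ge1-\eta$ by~(\ref{eq:basic}). By~(\ref{eq:cons}) there are
thus at most $(R+\eta)M$ of them. With part (c), the number of stored bits is
$N\le(R+3\eta)M$. If $N>RM$, discard the $N-\lfloor RM\rfloor\le4\eta M$ variables
that enter the fewest nodes, and let the decoder replace them by zero. On average
they enter at most $KM/N\le K/R$ nodes each. The rate is now at most $R$, and for
large $K$
\[
 D\le\Ds+(1+4K/R)\eta\le\Ds+\eps .
\]

It remains to find the mixing cells, which we do from the root downwards. At each
internal open vertex there is a bounded number of candidate labelled bases. The
conditions on their supports and on the number of open vectors are checked
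directly. The numbers $J$ and $Z$ of their outputs are means of variables in
$[0,1]$. A sample of $\mu_\nu$ is obtained in $O(W_\nu)=O(M)$ operations by
simulating the cells between the root and $\nu$. The thresholds $e^{-\sqrt d}$ and
$B^{(1-\gamma)d}$ are bounded below by a constant. By Hoeffding's inequality,
$O(\log M)$ samples estimate all these means to within a quarter of their
thresholds, except with probability $M^{-3}$. Accept a candidate if its estimates
are at most three quarters of the thresholds. The cell of Lemma~\ref{lem:mix} is
then accepted, and any accepted cell is good enough for
Proposition~\ref{prop:tree}. A union bound over the vertices finishes the proof.
(For this step, $M$ may be replaced by its a priori bound $\eps^{-2-\delta}$, which
is at most $M^3$.)
\end{proof}

\begin{proof}[Proof of the first part of Corollary~\ref{cor:channel}]
The channel flips bits with probability $\Ds$. Take $\theta>1/2-\delta$,
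$W_*\to\infty$ and $\eta=W_*^{-1-\delta/2}$, so that $W_*\le M\le W_*^{1+o(1)}$. Let
$u$ carry the message on the good leaf wires and zero on all other leaf wires, and
transmit $uG$. For small $\gamma$, Proposition~\ref{prop:tree}(b) gives the stated
degree. By~(\ref{eq:cons}) and parts (a) and (c), the rate is at least
$R-2W_*^{-\theta}-\eta^2\ge R-M^{-1/2+\delta}$.

If $z$ is the noise, the receiver computes $y=(uG+z)G^{-1}=u+v$, where $v=zG^{-1}$.
It runs the recursive procedure, returning the more likely value at good leaves and
$y_i=v_i$ at the others. By Lemma~\ref{lem:exact}, $v$ has the same distribution as
the vector drawn by the encoder, and up to the first wrong decision the messages
are the same functions of $v$. The block error probability is therefore at most
$\sum_{i\ {\rm good}}\E\min(\pi_i,1-\pi_i)\le M\eta\to0$. The cost is
$O(MT)=O(M\log\log M)$.
\end{proof}

\section{Non-linear nodes}\label{sec:nonlinear}

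We now check that arbitrary nodes cannot improve the exponent. Let
$F:\F^N\to\F^M$ have degree at most $K$. For each $x$, let $\hat\s(x)$ minimize
$|x+F(\s)|$ and, among the minimizers, have the fewest ones. Here $P$ denotes the
product Bernoulli$(\Ds)$ measure on $\F^M$.

\begin{lemma}\label{lem:count}
With $q=\lfloor KM/N\rfloor+1$ and a constant $c_2>0$ depending only on $R$,
\begin{equation}\label{eq:count}
 2^{-N}\sum_xP\big(x+F(\hat\s(x))\big)\le\exp\Big(-\frac{c_2NB^q}{Kq^{5/2}}\Big).
\end{equation}
\end{lemma}

\begin{proof}
The mean degree of the variables is less than $q$, so at least $N/(q+1)$ of them
enter at most $q$ nodes. Each of these shares a node with at most $q(K-1)$ others.
We can thus select greedily a set $U$ of at least $N/[q(q+1)K]$ of them, no two of
which share a node. For $i\in U$, let $A_i$ be the set of nodes whose output changes
when $\s_i$ is flipped. These sets are disjoint, have size at most $q$, and depend
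only on the variables outside $U$.

The left side of~(\ref{eq:count}) is the probability that $\hat\s(F(\s)+z)=\s$, for
uniform $\s$ and an independent $z$ drawn from $P$. This event requires, for every
$i\in U$, that $\s_i=0$ if $A_i$ is empty, and that $z$ have at most $|A_i|/2$ ones
on $A_i$ otherwise. Given the variables outside $U$, these requirements are
independent. Each fails with probability at least
\[
 \kappa=\min_{1\le j\le q}\Prob\big[{\rm Binomial}(j,\Ds)>j/2\big]<1/2 .
\]
Keeping the first term of the binomial tail and using Stirling's formula gives
$\kappa\ge c_3B^q/\sqrt q$, with $c_3=c_3(R)>0$. The probability of the event is at
most $(1-\kappa)^{|U|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
No encoder does better than $\hat\s$, so let $D$ be the distortion of $\hat\s$. It
is unchanged if we juxtapose copies of the coder or add unused variables. We may
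therefore take $M$ arbitrarily large and $N=\lceil RM\rceil$, so that $q\le K/R+1$.
With $\lambda=\ln[(1-\Ds)/\Ds]$ we have
$P(z)=2^{-MH_2(\Ds)}e^{-\lambda(|z|-M\Ds)}$. By Jensen's inequality, the left side
of~(\ref{eq:count}) is at least $2^{RM-N}e^{-\lambda M(D-\Ds)}$. Hence
\[
 \lambda(D-\Ds)\ge\frac{c_2RB^{K/R+1}}{K(K/R+1)^{5/2}}-\frac{\ln2}M .
\]
Let $M\to\infty$ and use $B^{K/R}=e^{-\Lambda K}$.
\end{proof}

\begin{proof}[Proof of the second part of Corollary~\ref{cor:channel}]
The left side of~(\ref{eq:count}) is the success probability of the optimal decoder.
If $N/M\to R$ and $K\le(1-\delta)\Lambda^{-1}\ln M$, then $q=O(\ln M)$ and
$B^q\ge M^{-1+\delta-o(1)}$. This probability is thus at most
$\exp(-M^{\delta-o(1)})$.
\end{proof}

In summary, for unbiased bits the best gap with $K$-input nodes is
$e^{-(\Lambda+o(1))K}$, and every exponent below $\Lambda$ is reached by parity
nodes at a cost per bit logarithmic in $K$. The result is asymptotic: the constant
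$C$ includes an enumeration over the mixing cell and is very large, and we have not
analysed rounding errors. It also depends on the freedom to design the graph. For
small $K$ and Poisson graphs, the regime of the experiments in~\cite{cmz}, our
construction gives no encoder, and non-linear nodes may well keep their advantage
there.

\begin{thebibliography}{99}

\bibitem{cime} S.~Ciliberti and M.~M\'ezard, \emph{The theoretical capacity of the
Parity Source Coder}, arXiv:cond-mat/0506652.

\bibitem{mw} E.~Martinian and M.~J.~Wainwright, \emph{Low density codes achieve the
rate-distortion bound}, arXiv:cs/0601123.

\bibitem{dwr} A.~Dimakis, M.~Wainwright and K.~Ramchandran, \emph{Lower bounds on the
rate-distortion function of LDGM codes}, Proc. IEEE Information Theory Workshop
(2007).

\bibitem{ku} S.~Kudekar and R.~Urbanke, \emph{Lower bounds on the rate-distortion
function of individual LDGM codes}, arXiv:0804.1697.

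\bibitem{mcw} A.~Mazumdar, V.~Chandar and G.~W.~Wornell, \emph{Local recovery in data
compression for general sources}, Proc. IEEE Int. Symp. on Information Theory
(2015).

\bibitem{mhmp} A.~Makhdoumi, S.-L.~Huang, M.~M\'edard and Y.~Polyanskiy, \emph{On
locally decodable source coding}, arXiv:1308.5239.

\bibitem{cmz} S.~Ciliberti, M.~M\'ezard and R.~Zecchina, \emph{Message passing
algorithms for non-linear nodes and data compression}, arXiv:cond-mat/0508723.

\bibitem{wm} M.~J.~Wainwright and E.~Maneva, \emph{Lossy source encoding via
message-passing and decimation over generalized codewords of LDGM codes},
arXiv:cs/0508068.

\bibitem{amuv} V.~Aref, N.~Macris, R.~Urbanke and M.~Vuffray, \emph{Lossy source
coding via spatially coupled LDGM ensembles}, arXiv:1202.4959.

\bibitem{arikan} E.~Ar{\i}kan, IEEE Trans. Inform. Theory {\bf 55}, 3051 (2009);
\emph{Source polarization}, Proc. IEEE Int. Symp. on Information Theory (2010).

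\bibitem{kou} S.~B.~Korada and R.~Urbanke, \emph{Polar codes are optimal for lossy
source coding}, arXiv:0903.0307.

\bibitem{gry} V.~Guruswami, A.~Riazanov and M.~Ye, \emph{Ar{\i}kan meets Shannon:
Polar codes with near-optimal convergence to channel capacity}, arXiv:1911.03858.

\bibitem{wd} H.-P.~Wang and I.~Duursma, \emph{Log-logarithmic time pruned polar
coding}, arXiv:1905.13340.

\bibitem{wang} H.-P.~Wang, \emph{Complexity and second moment of the mathematical
theory of communication}, Ph.D. thesis, arXiv:2107.06420.

\bibitem{pmp} J.~C.-J.~Pang, H.~Mahdavifar and S.~S.~Pradhan,
\emph{Capacity-achieving polar-based codes with sparsity constraints on the
generator matrices}, arXiv:2303.09511.

\bibitem{mcw2} A.~Mazumdar, V.~Chandar and G.~W.~Wornell, \emph{Update-efficiency and
local repairability limits for capacity approaching codes}, arXiv:1305.3224.

\bibitem{pmp2} J.~C.-J.~Pang, H.~Mahdavifar and S.~S.~Pradhan,
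\emph{Capacity-achieving polar-based LDGM codes}, arXiv:2012.13977.

\bibitem{elias} P.~Elias, \emph{Error-free coding}, Trans. IRE Professional Group on
Information Theory {\bf 4}, 29 (1954).

\bibitem{versh} R.~Vershynin, \emph{High-Dimensional Probability} (Cambridge
University Press, 2018), Theorem 2.8.1.

\end{thebibliography}

\end{document}
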